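# Learning Finite Automata without Resets: One Homing Run per Query

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider exact learning of an automaton with $n$ states and $k$ input letters that cannot be reset. A teacher answers wrong conjectures with counterexamples of length at most $m$. With resets, about $kn^2$ experiments and $n$ counterexamples suffice. The reset-free algorithm of Rivest and Schapire (1993) replaces each reset by a homing run and keeps a separate learner for each outcome of that run, which multiplies both counts by $n$.

We show that this factor is not inherent. Our polynomial-time algorithm, RELAY (REset-free Learning by Anchored recoverY), uses $\tilde O(kn^2)$ experiments and $\tilde O(kn)$ counterexamples. For a fixed alphabet, both counts match the best known with resets up to logarithmic factors. The total number of actions falls from $\tilde O(kn^4(n+m))$ to $\tilde O(kn^3(n+m))$. We also show that $n-1$ counterexamples suffice in polynomial time for every alphabet, and that $\Omega(n/\log n)$ are necessary.

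**Index Terms**—Active automata learning, exact learning, homing sequences, recovery epochs, query complexity.

## I. Introduction

Active automata learning builds a finite-state model of a black box by experimenting on it. Angluin's $L^*$ algorithm [2] and its successors [3]–[6] begin every experiment from the same state. The best of them need $O(kn^2+n\log m)$ experiments and fewer than $n$ counterexamples. Many systems, such as a robot's surroundings or a running service, cannot be restarted.

Rivest and Schapire [3] showed that such systems are still learnable in polynomial time. Their learner gradually constructs a homing sequence, whose outputs determine the state in which it ends. It keeps one copy of $L^*$ for each outcome and advances whichever copy the last homing run selects. Even the best version, with adaptive homing, runs $O(n)$ copies, each of which may learn almost the whole automaton. To our knowledge, no better worst-case bound has appeared since, and it has remained open whether this replication can be avoided.

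The difficulty is that the learner cannot confirm that two homing outcomes have been steered to the same state. It can only apply the tests it already knows. A table filled from two different states may describe no state at all, and discarding a large table up to $n$ times brings back the factor $n$.

A related method is the SMILE algorithm of Didi and Cohen [1], which also learns in an environment that cannot be reset. SMILE precedes each batch of samples by a *recovery epoch* that lasts until the recorded state returns, so that separate fragments form one sample path. It also lets observed collisions decide which estimates must be compared. We borrow the notion of a recovery epoch, and our use of collisions is loosely analogous. A collision between two learners reveals a place that both can reach. Their recovery epochs are then extended to end there, so that their later experiments serve a single learner.

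### A. Main Results

**1) Removing the replication:** An *experiment* is one reset or one homing run, followed by one word of length $\tilde O(n+m)$. Theorem 1 gives the last row below.

| | Counterexamples | Experiments | Actions |
|---|---|---|---|
| With resets [3], [4] | $O(n)$ | $\tilde O(kn^2)$ | $\tilde O(kn^2(n+m))$ |
| Without resets [3] | $O(n^2)$ | $\tilde O(kn^3)$ | $\tilde O(kn^4(n+m))$ |
| Without resets, RELAY | $\tilde O(kn)$ | $\tilde O(kn^2)$ | $\tilde O(kn^3(n+m))$ |

**2) Sharing that survives mistakes:** RELAY stores its knowledge as small, separately verified facts. A wrong identification of two states therefore costs $\tilde O(n)$ experiments and never the whole model.

**3) The number of counterexamples:** Theorem 2 determines it up to a logarithmic factor for every alphabet with at least two letters.

We do not prove that the number of *actions* is optimal. It exceeds the bound with resets by a factor $\tilde O(n)$, which comes from the length of a homing run.

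### B. Other Related Work

Reset-free learning without a teacher is possible for automata of small cover time [9], and typical automata can be learned from random walks [10]. The closest method in spirit is hW-inference [11], a heuristic that shares one model among all homing outcomes. SAT-based inference [12] also avoids resets, without a polynomial-time guarantee.

The regenerative sampling in [1] builds on [7], [8]. From [3] we take homing trees, suspended learners, binary search on counterexamples, and random retesting. Discrimination trees are from [4]. Lemma 4 is the light-edge argument of [15], and the lower bound adapts the chain of locks in [13].

## II. Learning Model and Problem Statement

### A. Learning Model

The target has a state set $Q$ with $|Q|\le n$, an alphabet $\Sigma$ of size $k$, and an output map $\lambda:Q\to\{0,1\}$. The learner knows $\Sigma$ and $n\ge2$. We write $qw$ for the state reached from $q$ by the word $w$. The learner sees only the output of the current state $q$. An *action* $a\in\Sigma$ replaces $q$ by $qa$.

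The learner may submit an automaton $H$ with a start state. This conjecture is *correct* if $H(w)=\lambda(qw)$ for all $w$, where $q$ is the current state. Otherwise the teacher returns a word $w$ with $H(w)\ne\lambda(qw)$ and $|w|\le m$. The teacher may use the entire past, including the learner's past random choices. For a strongly connected target, as assumed in [3], a correct conjecture describes the whole automaton.

### B. Notation

The empty word is $\varepsilon$. An *entry* is a pair $(y,b)\in\Sigma^*\times\{0,1\}$. A state $q$ *realizes* a set $L$ of entries if $\lambda(qy)=b$ for all $(y,b)\in L$. We put $uL=\{(uy,b):(y,b)\in L\}$.

A node *lies below* another if it is that node or one of its descendants. The notation $\tilde O$ hides powers of $\log(knm/\delta)$, where $\delta$ is the failure probability.

### C. Homing Trees and Discrimination Trees

Both are binary trees whose internal nodes carry words.

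To *run a homing tree*, start at the root, execute the word of the current node, branch on the final output, and continue until a leaf is reached. Initially the tree is a single leaf.

In a *discrimination tree* the words are called tests. Initially it has a root with test $\varepsilon$ and two leaves. For a node $v$, let $\pi(v)$ be the set of pairs (test, branch) on the path to $v$. Let $[v]$ be the set of states that realize $\pi(v)$. To *sift* a word $u$, descend from the root, probing $ue$ at a node with test $e$ and branching on the answer.

**Definition 1 (Hypothesis).** Every internal node of a discrimination tree has a *pointer*, initially to its 0-child. Let $d(v)$ be the leaf reached from $v$ by following pointers. For a leaf $\sigma$ and a letter $a$, the *edge* $(\sigma,a)$ has a *head* $\nu(\sigma,a)$, initially the root. The hypothesis has the leaves as states and the transitions
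$$(\sigma,a)\mapsto d(\nu(\sigma,a)).$$
The output of a leaf is the first branch on its path.

### D. Objective

We seek a polynomial-time learner that reaches a correct conjecture with probability at least $1-\delta$, using as few experiments and counterexamples as a learner with resets, up to logarithmic factors.

## III. The RELAY Algorithm

Put
$$J=\lfloor\log_2n\rfloor+2,\qquad c_j=\lfloor 2n/2^j\rfloor,$$
so that $c_J=0$. RELAY has one homing tree and $J$ *ranks* $j=0,\dots,J-1$. Rank $j$ has its own discrimination tree $T_j$ and hypothesis $H_j$. Each rank divides time into its own *periods*, as specified below.

The leaves of the homing tree are the *anchors* of rank 0. The leaves of $T_j$ are the anchors of rank $j+1$ (those of rank $J$ are never used). An anchor issues probes as though they all started from one state, and stores the answers as entries in its *record*.

At any time an anchor is idle, in a *session*, or under *audit*. Idle anchors have empty records. A session is *expired* if it was opened in an earlier period of its rank.

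### A. The Recovery Phase

An anchor of rank $j$ that is in a session may hold one *link*, labelled by a word, to an anchor of rank $j+1$. A recovery epoch runs the homing tree and then executes the words along the chain of links from the leaf reached. The last anchor of the chain resumes its work and issues one probe.

Two operations maintain this structure.

- **Clear$(A)$.** Erase the record of $A$ and end its session or audit. If $A$ has a link to $B$, delete the link and call Clear$(B)$. Links into $A$ are kept.
- **Split$(\sigma,x)$**, for a leaf $\sigma$ of $T_j$. Call Clear$(\sigma)$, drop the edges $(\sigma,a)$, and give $\sigma$ the test $x$ and two new leaves. Every anchor linked to $\sigma$ loses its link and returns to step 5 below, at node $\sigma$.

### B. The Repair Phase (Sessions)

To *verify* a subset $L$ of its record, an anchor makes $\lceil |L|\ln(2t^2/\delta)\rceil$ probes, each drawn uniformly from the words of $L$. Here $t$ counts the verifications started so far, including this one. An answer that contradicts a record is handled in Section III-C.

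A session of an anchor $A$ of rank $j$ runs as follows, one probe at a time.

1. **Conjecture.** Sift $\varepsilon$. In the first experiment that finds this sift at a leaf of the current $T_j$, submit $H_j$ with that leaf as start state. If it is correct, stop. Otherwise save copies $T',H'$ of $T_j,H_j$, and use the counterexample $w$ as the probe of this experiment.

2. **Search.** Call a prefix of $w$ *faithful* if sifting it in $T'$ gives the state that $H'$ reaches on it. The empty prefix is faithful. The word $w$ is not, since its recorded output differs from $H'(w)$. By binary search, find a faithful prefix $u$ such that the next prefix $ua$ is not faithful. Let $\sigma$ and $\sigma'$ be the leaves of $T'$ to which they sift.

3. **Verification.** Verify $u\pi(\sigma)\cup ua\,\pi(\sigma')$.

4. **Update.** Apply the first case that holds in the current $T_j$.
   - (a) $\sigma$ is a leaf, and neither of $\nu(\sigma,a)$ and $\sigma'$ lies below the other. Let $e$ be the test at their lowest common ancestor. Call Split$(\sigma,ae)$ and Clear$(A)$.
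   - (b) $\sigma$ is a leaf, and $d(\nu(\sigma,a))$ does not lie below $\sigma'$. Then $\sigma'$ lies below $\nu(\sigma,a)$. Turn the pointers on the path from $\nu(\sigma,a)$ to $\sigma'$ towards $\sigma'$, set $\nu(\sigma,a)=\sigma'$, and call Clear$(A)$. This is a *correction*.
   - (c) Otherwise the session has *collided* with other work. If $\sigma$ has been split, go to step 5 with the word $u$ at node $\sigma$. If not, go there with the word $ua$ at node $\sigma'$.

5. **Link.** Continue to sift this word in the current $T_j$ until it is at a leaf $\tau$, and *request* $\tau$. If at most $c_{j+1}$ distinct leaves, counting $\tau$, have been requested in the current period of rank $j$, link $A$ to $\tau$ by this word and leave the session open. Otherwise begin a new period of rank $j$ and call Clear$(A)$.

### C. The Audit Phase (Conflicts)

Suppose an experiment follows the chain $A_0\to\dots\to A_r$ with link words $u_0,\dots,u_{r-1}$, probes $x$, and observes $b$. As seen from $A_i$, the probe is
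$$x_i=u_i\cdots u_{r-1}x.$$
A *conflict* occurs at the least $i$, if any, for which the record of $A_i$ contains $(x_i,1-b)$.

If $i=0$, call Clear$(A_0)$ and *extend* the homing tree by giving $A_0$ the word $x_0$ and two new leaves.

If $i\ge1$, write $\sigma=A_i$. By Lemma 2 in the Appendix, some anchor $B$ is linked to $\sigma$ by a word $u$ and has recorded $(ux_i,1-b)$. By minimality of $i$, we have $B\ne A_{i-1}$. Call Split$(\sigma,x_i)$, and let $\sigma_0,\sigma_1$ be the new leaves.

Then end the sessions of $B$ and $A_{i-1}$, keep their records, and put both under audit. The audit of $B$ verifies $u\pi(\sigma_{1-b})$, and that of $A_{i-1}$ verifies $u_{i-1}\pi(\sigma_b)$. An anchor that completes its audit is cleared.

### D. Implementation and Illustrative Example

**Algorithm 1: One experiment of RELAY**

1. Run the homing tree, reaching $A_0$. Let $A_0\to\dots\to A_r$ be the maximal chain of links.
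2. If $A_r$ is not under audit and some $A_i$ has an expired session, clear the lowest such $A_i$ and set $r=i$.
3. If $A_r$ is idle, open a session at $A_r$.
4. Execute $u_0\cdots u_{r-1}$. Let $A_r$ choose its next probe $x$, execute $x$, and observe $b$.
5. For $i=0,\dots,r$: if there is a conflict at $i$, handle it and end the experiment. Otherwise add $(x_i,b)$ to the record of $A_i$.
6. Return $b$ to $A_r$, and run its session or audit as far as possible without another probe.

For example, suppose $p$ homing leaves are visited in rotation, and all their sessions find the same wrong transition. The first to finish corrects it. The other $p-1$ collide and link to the same leaf $\sigma'$. Their experiments now serve one anchor of rank 1, which advances $p-1$ times as fast as any of them did. If their links actually end in different states of $[\sigma']$, a later conflict may split $\sigma'$ and separate them.

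## IV. Theoretical Complexity Analysis

**Theorem 1.** *For every target, teacher and $\delta\in(0,1/2)$, with probability at least $1-\delta$, RELAY stops with a correct conjecture after*
$$O\big(kn\log^3n\,\log(kn)\big)\ \text{counterexamples}$$
*and*
$$O\big(kn^2\log^5n\,\log(kn)\,\log(knm/\delta)\big)\ \text{experiments}.$$
*On the same event, each experiment has at most $nJ(n+m)$ actions, at most $J(n+m)$ of which follow the homing run, and the running time is polynomial in $n,m,k,\log(1/\delta)$.*

If a homing sequence $h$ is given, its at most $n$ outcomes can serve as the anchors of rank 0, and the proof is unchanged. RELAY then uses $\tilde O(kn^2(n+m+|h|))$ actions. This matches the bound with resets when $|h|=O(n+m)$. In general, homing can require $\Omega(n^2)$ actions even for a known automaton [14].

**Theorem 2.**

*(a) For every $k$, there is a reset-free learner that, with probability at least $1-\delta$, is correct after at most $n-1$ counterexamples, in time polynomial in $n,m,k,1/\delta$.*

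*(b) Let $k=2$, $M\ge1$ and $\ell=\lceil\log_2 4(M+n)\rceil$. For every learner there are a strongly connected target and a teacher with $m\le n$ such that, with probability at least $3/4$, the learner does not succeed within $M$ actions and fewer than $\lfloor n/(2\ell)\rfloor-1$ counterexamples.*

For polynomial $M$, part (b) gives $\Omega(n/\log n)$ counterexamples. Both theorems are proved in the Appendix.

## V. Conclusion

A reset-free learner need not relearn the automaton for every homing outcome. Up to logarithmic factors, one homing run for each query of the best known learner with resets is enough. It remains open whether a polynomial-time learner can also amortize the length of the homing runs, and whether $\tilde O(kn^2)$ experiments and $\tilde O(n)$ counterexamples can be attained together for large alphabets.

## VI. Appendix

We prove Theorem 1 first.

**Definition 2.** Let $\mathcal G$ be the event that no verification is ever completed on a set of entries that no state realizes.

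**Lemma 1.** $\Pr(\mathcal G)\ge1-\delta$.

*Proof.* Suppose no state realizes the set $L$ of the $t$-th verification. Each probe is drawn after the recovery epoch has fixed the current state, and that state violates some entry of $L$. Given the past, the probe therefore causes a conflict with probability at least $1/|L|$. A conflict anywhere on the chain clears its last anchor and so ends the verification. The verification is thus completed with probability at most $\delta/(2t^2)$. Sum over $t$. ∎

**Lemma 2.** *The following hold at the start of every experiment.*

*(a) If $(x,b)$ is in the record of an anchor $\sigma$ of positive rank, then some anchor is linked to $\sigma$ by a word $u$ and has $(ux,b)$ in its record.*

*(b) If $B$ is linked to $\sigma$ by $u$, then the record of $B$ contains $u\pi(\sigma)$.*

*Proof.* For (a), line 5 adds an entry at $A_i$ only after adding the matching entry at $A_{i-1}$. A link from $B$ to $\sigma$ is deleted, or the record of a linked $B$ is erased, only by Clear$(B)$ or by a split of $\sigma$. Both erase the record of $\sigma$.

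For (b), a link is created at the end of a sift whose answers were recorded. The record is erased only by Clear$(B)$, which deletes the link. ∎

The argument shows that line 2 also preserves both properties. Hence the conflict rule is well defined, and the audited sets are subsets of the records.

From now on, assume $\mathcal G$ and consider an arbitrary finite number of experiments. All counts refer to this part of the run. We bound in turn the splits, the corrections and the sessions.

### A. The Number of Splits

An *incident* is a split or an extension of the homing tree. Its *level* is the rank of the anchor that it removes, a number in $\{0,\dots,J\}$.

**Lemma 3.** *There are at most $S=(J+2)^2n$ incidents.*

*Proof.* The leaves of the homing tree partition $Q$ according to the state in which a run starts. An extension at $A_0$ is witnessed by two runs that reached $A_0$ and gave different outputs on $x_0$. It therefore divides one part into two nonempty parts. So there are at most $n-1$ extensions and at most $n$ leaves.

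Call a split *proper* if $[\sigma_0]$ and $[\sigma_1]$ are both nonempty, and call every extension proper. Each tree has at most $n-1$ proper incidents, so there are at most $(J+1)(n-1)$ in all.

Every split in step 4(a) is proper. In that case $\nu(\sigma,a)$ is not the root, so it was set by a correction. The verification before that correction gives $q\in[\sigma]$ with $qa\in[\nu(\sigma,a)]$. The present verification gives $q'\in[\sigma]$ with $q'a\in[\sigma']$. Hence $\lambda(qae)\ne\lambda(q'ae)$.

An improper split of level $i$ thus comes from a conflict, and it starts two audits of rank $i-1$. One of the sets $[\sigma_0],[\sigma_1]$ is empty, so no state realizes the corresponding audited set. On $\mathcal G$, that audit is never completed. It is either still running or has been interrupted by Clear.

An anchor under audit has no link, so one call of Clear, with its recursion, interrupts at most one audit. A call from line 2 interrupts none, by the condition in that line. A call that ends an anchor's own session or audit affects only that anchor. So the interruption came from an incident. Links increase rank, so this incident has level at most $i-1$.

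We have obtained an injective map that sends each improper split to an incident of lower level or to a running audit.

There are at most $n$ running audits. Indeed, an anchor under audit has a nonempty record, so by Lemma 2(a) it ends a chain of links that starts at a current homing leaf. Each leaf starts only one maximal chain.

The map therefore divides the incidents into disjoint sequences of at most $J+1$ incidents. Each sequence ends at a proper incident or leads to a running audit. The total is at most
$$(J+1)\big((J+1)(n-1)+n\big)\le S.\qquad∎$$

In particular, every $T_j$ has depth at most $S+1$.

### B. The Number of Corrections

An *update* is a split or a correction. Let $U_j$ be the number of updates of $T_j$, and let $U=\sum_jU_j$.

**Lemma 4.** $U=O(kS\log(kS))$.

*Proof.* Let $T_j$ have $S_j$ splits. It has $S_j+1$ internal nodes, and $N_j=2k(S_j+1)$ edges are ever created in it.

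Heads start at the root and only move down, so each head passes an internal node $v$ at most once. Let $p_b(v)$ be the number of heads that pass $v$ towards its $b$-child. The pointer at $v$ changes only when a head passes, and consecutive changes are in opposite directions. It therefore changes at most $2\min\{p_0(v),p_1(v)\}+1$ times.

Charge $\min\{p_0(v),p_1(v)\}$ to the heads that take the less used side of $v$. Whenever a head is charged, the number of heads sharing its path is at least halved. So each head is charged at most $\log_2N_j$ times.

Every correction changes some pointer, since otherwise $d(\nu(\sigma,a))$ would already lie below $\sigma'$. Hence $T_j$ has at most $2N_j\log_2N_j+S_j+1$ corrections. Sum over $j$, using $\sum_jN_j\le2k(S+J)\le4kS$. ∎

### C. The Number of Sessions

Say that a split *marks* its two new leaves. A correction that moves a head to $v$ marks the leaf $d(v)$, evaluated just after the correction.

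**Lemma 5.** *Every leaf requested by a session of rank $j$ was marked by an update of $T_j$ made during that session.*

*Proof.* Step 5 first starts at $\sigma$ or $\sigma'$, both of which were leaves when $T'$ was saved. If the requested leaf is not this starting node, it was created by a later split, which marked it.

Otherwise the requested leaf is $\sigma'$, and both $\sigma$ and $\sigma'$ were still leaves at step 4. The transition of $H_j$ on $(\sigma,a)$ differed from $\sigma'$ when $T'$ was saved. It equals $\sigma'$ at step 4, since case (b) did not apply. Consider an update that changed it to $\sigma'$.

A split can change this transition only to a new leaf, so the update was a correction, say moving a head to $v$. It changed only that head and some pointers on a path directed towards $v$. Every transition that it changed therefore became $d(v)$. Thus $\sigma'=d(v)$ was marked. ∎

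Let $P_j$ be the number of periods of rank $j$. By line 2, requests come only from sessions opened in the current period. A completed period has $c_{j+1}+1$ distinct requested leaves. By Lemma 5, all of them were marked within that period. Each update marks at most two leaves, so
$$(P_j-1)(c_{j+1}+1)\le2U_j.$$
Since $c_j\le2c_{j+1}+1$, it follows that
$$c_jP_j\le c_j+4U_j,\qquad c_{j+1}P_j\le c_{j+1}+2U_j.\tag{1}$$

**Lemma 6.** *The number $X$ of sessions is $O(JkS\log(kS))$.*

*Proof.* Let $F$ count the pairs consisting of an anchor and a period of its rank in which it opens a session.

At most $2n=c_0$ anchors of rank 0 ever exist, so rank 0 contributes at most $c_0P_0$.

When an anchor of rank $j\ge1$ opens a session, line 2 has ensured that the preceding anchor on the chain is not expired. The link between them was therefore made in the current period of rank $j-1$. At most $c_j$ anchors receive links in one such period. The pair of current periods of ranks $j-1$ and $j$ takes at most $P_{j-1}+P_j$ values. So rank $j$ contributes at most $c_j(P_{j-1}+P_j)$. By (1),
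$$F\le2\sum_jc_j+6U\le8n+6U.$$

Every session falls into one of four groups.

- It ends with its own update. There are at most $U$ of these.
- It ends when its anchor is put under audit. There are at most $2S$ of these.
- It is the lowest expired session in line 2, or it begins a new period, or it is still open. Such a session is the last one that its anchor opens in its period, so there are at most $F$ of these.
- It is ended in some other way by a call of Clear that starts from an incident or from line 2. There are at most $S+F$ such calls, and each ends at most $J$ sessions.

Hence $X\le U+2S+F+J(S+F)$. Lemma 4 gives the claim. ∎

### D. The Numbers of Experiments and Actions

Each session submits at most one conjecture, so Lemma 6 gives the bound on counterexamples.

There are at most $X+2S$ verifications, so $\ln(2t^2/\delta)=O(\log(kn/\delta))$ for all of them. A session makes $O(\log(2m))$ sifts of at most $S+1$ probes each and verifies at most $2(S+1)$ entries. Over all its returns to step 5, it spends at most $S+1$ probes there. Each of the at most $2S$ audits verifies at most $S+1$ entries.

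Every experiment is a probe of a session or of an audit. The number of experiments is therefore
$$O\big((X+S)\,S\log(knm/\delta)\big),$$
which is the bound in Theorem 1. It holds for every finite part of the run, so the algorithm stops. It stops only at a correct conjecture.

Finally, let $\Lambda_j$ be the greatest length of a word $x_j$ in any experiment, with $\Lambda_J=0$. A test of $T_j$ is either $\varepsilon$, a word $x_{j+1}$, or an earlier test preceded by one letter. The last case is a proper split and occurs at most $n-1$ times. So the tests of $T_j$ have length at most $\Lambda_{j+1}+n$.

Every probe of rank $j$ is a prefix of a counterexample followed by such a test. Every link word is a prefix of a counterexample. Hence
$$\Lambda_j\le\Lambda_{j+1}+n+m,\qquad\text{so}\qquad\Lambda_0\le J(n+m).$$
A homing run executes at most $n-1$ words, each of length at most $\Lambda_0$. An experiment thus has at most $n\Lambda_0$ actions. All stored objects have polynomial size, and so does the work per experiment. With Lemma 1, this proves Theorem 1. ∎

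### E. Proof of Theorem 2

**Part (a).** Use only anchors of rank 0, with the same conflict rule. They share a set $E$, consisting of $\varepsilon$ and all suffixes of the counterexamples received so far.

Each anchor builds an $L^*$ table. It starts with $R=\{\varepsilon\}$ and probes $ye$ for all $y\in R\cup R\Sigma$ and $e\in E$. The answers for $y$ form its row. Whenever a word of $R\Sigma$ has a row different from all rows of $R$, that word joins $R$. The anchor stops when no such word exists, in which case the table is *closed*, or when $|R|=n+1$. In the second case no state realizes the table.

Let $L$ be the finished table. In each further experiment, if the table is closed, the anchor submits its hypothesis with probability $\rho=\delta/(4n|L|)$. This hypothesis has states $R$ and start state $\varepsilon$, and sends $(s,a)$ to the member of $R$ with the row of $sa$. Its outputs are read from column $\varepsilon$. If the anchor does not submit, it probes a uniform entry of $L$. After a counterexample, all anchors rebuild their tables.

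Call an experiment on a finished table *bad* if the current state does not realize $L$. A bad experiment causes a conflict with probability at least $1/(2|L|)$. Its probability of a submission is thus at most $\delta/(2n)$ times its probability of a conflict. There are at most $n-1$ conflicts, so a bad submission occurs with probability at most $\delta/2$.

Now let the current state $q$ realize $L$, and let $w=w_1\cdots w_t$ be the counterexample. Let $s_i$ be the hypothesis state after $i$ letters, and put
$$\alpha_i=\lambda(q\,s_i\,w_{i+1}\cdots w_t).$$
Then $\alpha_0=\lambda(qw)\ne H(w)=\alpha_t$, so $\alpha_i\ne\alpha_{i+1}$ for some $i$. The states $qs_iw_{i+1}$ and $qs_{i+1}$ agree on $E$ but differ on a suffix of $w$. The partition of $Q$ induced by $E$ is therefore strictly refined. This happens at most $n-1$ times.

Until the learner stops or makes a bad submission, every table has at most $L_{\max}=(n+1)(k+1)(nm+1)$ entries, and at most $2n^2$ tables are built. Each experiment on a finished table produces a conflict or a submission with probability at least $\delta/(4nL_{\max})$, and there are at most $2n$ such outcomes. The expected time up to this point is therefore polynomial. Markov's inequality, with the remaining $\delta/2$, completes the proof. ∎

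**Part (b).** Put $r=\lfloor n/(2\ell)\rfloor-1$. We may assume $r\ge1$. Draw $z_1,\dots,z_r$ independently and uniformly from $\{0,1\}^\ell$.

The target reads its input in blocks of $\ell$ letters and keeps a counter $c\in\{0,\dots,r\}$, initially 0. At the end of a block, the counter increases if $c<r$ and the block equals $z_{c+1}$. Otherwise it returns to 0. The output is 1 exactly at block boundaries with $c>0$. A state stores the counter, the position in the block, and whether the block has matched so far. The reachable part is strongly connected and has at most $2\ell(r+1)\le n$ states.

For $t\le r$, let stage $t$ run from conjecture $t-1$ to conjecture $t$. Stop the run after $M$ actions. Simulate stage $t$ using only $z_1,\dots,z_{t-1}$, by treating every block read at counter $t-1$ as wrong.

Let $H$ be the conjecture that ends the stage. Let $y$ be the word that pads any unfinished block with zeros and then reads correct blocks until the simulated counter is $t-1$. The *guesses* of the stage are the blocks completed in it, the padded block, and the block $v$ with $H(yv)=1$ if there is exactly one such block. They are independent of $z_t$.

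If $z_t$ is not guessed, the simulation is exact. From the current state, $yv$ then has output 1 exactly when $v=z_t$. So $H$ errs on some word $yv$, whose length is at most $(r+1)\ell\le n$. The teacher returns the first such word, which does not depend on $z_{t+1},\dots,z_r$.

There are at most $M+2r$ guesses in all. Some guess succeeds with probability at most $(M+2r)2^{-\ell}\le1/4$. Otherwise each of the first $r$ conjectures made within $M$ actions is wrong. Averaging over $z_1,\dots,z_r$ gives a fixed target with the stated property. ∎
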